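\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amssymb, amsthm, mathtools, bm}
\usepackage[mathscr]{eucal}
\usepackage{thmtools, thm-restate}
\usepackage{enumerate, fullpage, tcolorbox}
\usepackage[round]{natbib}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}
\usepackage[capitalize, nameinlink]{cleveref}

\newcommand{\mat}[1]{\mathbf{#1}}
\newcommand{\tensor}[1]{\bm{\mathscr{#1}}}
\newcommand{\frobenius}{\textnormal{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\GL}{\mathrm{GL}}
\newcommand{\Hom}{\mathrm{Hom}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}

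\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\crefname{fact}{Fact}{Facts}

\title{A Linear Lower Bound for the Approximation Guarantee of\\ Every Efficient Tucker Decomposition Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that no polynomial-time algorithm approximates the optimal squared error of a Tucker decomposition of an order-$N$ tensor within a factor of $N/(8+\eps)$, for any fixed $N\ge 9$ and $\eps>0$, unless NP has subexponential-time algorithms.
\citet{fahrbach2025tight} proved a lower bound of $N/(1+\eps)$ for the higher-order singular value decomposition (HOSVD) and two related methods, and asked what other algorithms can achieve.
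Our result extends their bound to all efficient algorithms at the cost of a factor of $8$.
In particular, under the exponential time hypothesis, the best achievable ratio is $\Theta(N)$.
\end{abstract}

\tableofcontents

\newpage
\section{Introduction}

The Tucker decomposition compresses a tensor by restricting each mode to a low-dimensional subspace. It is a basic tool in data analysis and scientific computing~\citep{kolda2009tensor}.
For $\tensor{X}\in\R^{I_1\times\dots\times I_N}$ and a multilinear rank $\mat{r}=(R_1,\dots,R_N)$ with $R_n\le I_n$, the smallest possible reconstruction error is
\[
  L(\tensor{X},\mat{r})
  =\min_{\tensor{G}\in\R^{R_1\times\dots\times R_N},\ \mat{A}^{(n)}\in\R^{I_n\times R_n}}
  \norm{\tensor{X}-\tensor{G}\times_1\mat{A}^{(1)}\times_2\dots\times_N\mat{A}^{(N)}}_{\frobenius}^2 .
\]
The standard methods for this problem are HOSVD~\citep{de2000multilinear}, its sequentially truncated version ST-HOSVD~\citep{vannieuwenhoven2012new}, and the higher-order orthogonal iteration HOOI~\citep{de2000best}.
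Each returns a decomposition with error at most $N\cdot L(\tensor{X},\mat{r})$.
\citet{fahrbach2025tight} showed that this analysis is sharp.

\begin{theorem}[Fahrbach and Ghadiri, informal]
\label{thm:fg}
Let $N\ge3$ and $\eps>0$. Each of HOSVD, ST-HOSVD, and HOOI has an order-$N$ input on which its error is at least $\frac{N}{1+\eps}\cdot L(\tensor{X},\mat{r})>0$.
\end{theorem}

The tensors behind \Cref{thm:fg} have side length $3$ or $4$, and trying all coordinate subspaces finds a good decomposition for them.
The theorem therefore leaves room for a different algorithm with ratio $\sqrt N$, or even $O(1)$.
Fahrbach and Ghadiri ask whether the ratio $N$ can be improved in polynomial time, or whether standard complexity assumptions forbid this.
\citet[Section~6.1]{amsel2026linear} raise the question of better algorithms for tree tensor networks in general.

\subsection{Our Contribution}

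We show that the linear growth in $N$ is a property of the problem itself.

\begin{restatable}[Gap reduction]{theorem}{MainTheorem}
\label{thm:main}
Fix $N\ge9$ and $\eps,\gamma>0$. There is a deterministic algorithm that maps a 3-CNF formula $\varphi$ of length $\abs{\varphi}$, in time $2^{O(\abs{\varphi}^\gamma)}$, to an order-$N$ tensor $\tensor{X}$ with entries in $\{0,1\}$, a multilinear rank $\mat{r}$, and a rational number $\theta>0$ such that:
\begin{itemize}
\item if $\varphi$ is satisfiable, then $L(\tensor{X},\mat{r})\le\theta$;
\item if $\varphi$ is unsatisfiable, then $L(\tensor{X},\mat{r})>\frac{N}{8+\eps}\cdot\theta$.
\end{itemize}
\end{restatable}

The tensor is written out in full, and we measure running times in its size $I_1I_2\cdots I_N$. Algorithms have rational outputs.
Let $\mathrm{SUBEXP}=\bigcap_{\gamma>0}\mathrm{DTIME}(2^{n^\gamma})$.
The exponential time hypothesis (ETH) of \citet{impagliazzo2001complexity} implies $\mathrm{NP}\not\subseteq\mathrm{SUBEXP}$.

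\begin{corollary}[Lower bound for all algorithms]
\label{cor:main}
Assume $\mathrm{NP}\not\subseteq\mathrm{SUBEXP}$, and fix $N\ge9$ and $\eps>0$.
Every deterministic polynomial-time, or even quasi-polynomial-time, Tucker decomposition algorithm has an order-$N$ input $(\tensor{X},\mat{r})$ on which its output $\widehat{\tensor{X}}$ satisfies
\[
  \norm{\tensor{X}-\widehat{\tensor{X}}}_{\frobenius}^2>\frac{N}{8+\eps}\cdot L(\tensor{X},\mat{r}).
\]
\end{corollary}

Thus HOSVD is within a factor of $8$ of the best efficient algorithm, and no ratio $o(N)$ is possible.
This answers the question of Fahrbach and Ghadiri up to a constant factor.
It does not determine the constant, and it says nothing for $N\le8$.
For the three specific methods above, \Cref{thm:fg} remains sharper and is unconditional.

The proof starts from the problem of finding a rank-one matrix in a subspace over $\F_2$.
It has two analytic ingredients. The first shows that, on a sparse family of tuples of tensors, local Fourier coefficients are bounded by global ones (\Cref{lem:local_global}).
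The second is an expansion property of functions with no large Fourier coefficient (\Cref{lem:shadow}).
We use neither the PCP theorem nor any hypothesis about unique games or small-set expansion.

\subsection{Related Work}

\citet{hillar2013most} proved that best rank-one approximation is NP-hard, and \citet{song2019relative} gave ETH-based lower bounds for approximation factors close to $1$.
\citet{mahankali2022near} obtained $(1+\eps)$-approximations for tensor networks by relaxing the rank constraint or allowing time exponential in the rank parameters.

For the tensors we construct, the task is to delete a prescribed number of vertices from a hypergraph while touching few hyperedges.
Subexponential-time reductions to problems with such a cardinality constraint go back to \citet{khot2006ruling}.
The closest result is due to \citet{khot2016hardness}. Under the same assumption as ours, they rule out constant-factor approximations for minimizing the neighborhood of a set of given size in a bipartite graph; see also \citet{chlamtac2017minimizing}.
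The additional difficulty here is that the gap must be linear in the size of the hyperedges.

Several of our tools have earlier sources.
\citet{golowich2023grassmannian} built sparse expanding families of subspaces from Hadamard encodings of rank-one matrices, and \citet{dikstein2024sparser} developed a recursive form of this idea. The tower in \Cref{subsec:tower} is a variant of these constructions, although we do not use their expansion theorems.
The rank gap from which we start is due to \citet{guruswami2026strong}.
\Cref{lem:shadow} is in the spirit of the Grassmann expansion theorem of \citet{khot2018pseudorandom}. Our proof of it uses conditioning to reduce mutual information, as in \citet{raghavendra2012approximating}.

\section{Preliminaries}

\subsection{Notation}

For real tensors we use the notation of \citet{kolda2009tensor}.
Unless stated otherwise, all other vector spaces are finite-dimensional over $\F$, and random elements of finite sets are uniform.
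We write $V^*$ for the dual of $V$ and $\GL_k$ for $\GL_k(\F)$. Logarithms are natural.

A tuple $B\in V^m$ is treated as a row vector, so $BY\in V^k$ for $Y\in\F^{m\times k}$.
In particular, $xy=(y_1x,\dots,y_kx)$ for $x\in V$ and $y\in\F^k$.
A linear map on $V$ acts on tuples entrywise.
For a linear functional $Z$, let $\chi_Z=(-1)^Z$.
The \emph{Fourier coefficients} of a real function $f$ on a vector space are the numbers $\E[f\chi_Z]$.

\subsection{Tensors from Random Pairs}

Let $(\omega,w)$ be a pair of finitely supported random variables, with $\omega$ uniform on a set $\Omega$.
We call $\omega$ the \emph{seed} and $w$ the \emph{view}.
For $\sigma:\Omega\to[0,1]$, put $p_\sigma(w)=\E[\sigma(\omega)\mid w]$.

Draw a view $w$, and then draw $N-1$ seeds independently from the law of $\omega$ given $w$. Let $\nu$ be the resulting distribution on $\Omega^{N-1}$.
Define an order-$N$ tensor $\tensor{X}$ by listing its slices along mode $N$: it has $\lceil\abs{\Omega}^N\nu(\omega_1,\dots,\omega_{N-1})\rceil$ slices equal to $\mat{e}_{\omega_1}\otimes\dots\otimes\mat{e}_{\omega_{N-1}}$, for each tuple of seeds.
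Given $\delta\in(0,1)$ with $\delta\abs{\Omega}$ an integer, set $R_n=(1-\delta)\abs{\Omega}$ for $n<N$, and $R_N=I_N$.

\begin{lemma}
\label{lem:tensor}
This instance has the following properties.
\begin{enumerate}[(a)]
\item If $\sigma:\Omega\to\{0,1\}$ has mean $\delta$, then $L(\tensor{X},\mat{r})\le\abs{\Omega}^N\bigl(\Pr[p_\sigma(w)>0]+1/\abs{\Omega}\bigr)$.
\item For some $\sigma:\Omega\to[0,1]$ of mean $\delta$, we have $L(\tensor{X},\mat{r})\ge\abs{\Omega}^N\,\E\bigl[1-(1-p_\sigma(w))^{N-1}\bigr]$.
\end{enumerate}
\end{lemma}

\begin{proof}
The optimum is attained by $\tensor{X}\times_1\mat{P}_1\times_2\dots\times_{N-1}\mat{P}_{N-1}$ for some orthogonal projections $\mat{P}_n$ of rank $R_n$.
For any such projections, $\sigma_n(\omega)=1-(\mat{P}_n)_{\omega\omega}$ lies in $[0,1]$ and has mean $\delta$.
The squared error on the slice $\mat{e}_{\omega_1}\otimes\dots\otimes\mat{e}_{\omega_{N-1}}$ is $1-\prod_n(1-\sigma_n(\omega_n))$.
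The total error is therefore
\[
  \abs{\Omega}^N\,\E\Bigl[1-\prod_{n<N}(1-p_{\sigma_n}(w))\Bigr]
\]
plus a rounding term in $[0,\abs{\Omega}^{N-1}]$.
For (a), use the coordinate projections with $\sigma_n=\sigma$.
For (b), let $\sigma$ be the average of the optimal $\sigma_n$ and apply the AM--GM inequality.
\end{proof}

\subsection{Three Standard Facts}

\begin{fact}[\citealp{blum1993self}]
\label{fact:blr}
If a map $f$ between $\F$-spaces satisfies $f(x+y)=f(x)+f(y)$ with probability $1-\kappa$, then it agrees with a linear map on a $1-O(\kappa)$ fraction of inputs. The implied constant is absolute.
\end{fact}

\begin{fact}
\label{fact:bessel}
Let $\chi_1,\dots,\chi_k$ be random signs with $\abs{\E\chi_i\chi_j}\le\beta$ for $i\ne j$.
If $\abs{F}\le1$ and $\abs{\E F\chi_i}\ge\tau$ for all $i$, then $\tau^2\le1/k+\beta$.
\end{fact}

\begin{fact}
\label{fact:list}
Let $s\ge1$, $\tau\in(0,1)$, and $k=\lceil2s/\tau\rceil$.
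Suppose that each of $k$ random elements belongs with probability at least $\tau$ to a random set of size at most $s$.
Then two of the elements coincide with probability greater than $s/k^2$.
\end{fact}

\Cref{fact:bessel} is the Cauchy--Schwarz inequality for $F$ and $\sum_i\pm\chi_i$.
For \Cref{fact:list}, inclusion--exclusion gives $s\ge k\tau-\binom k2\beta$, where $\beta$ is the largest probability of a coincidence. No independence is assumed.

\subsection{A Tower of Low-Rank Tuples}
\label{subsec:tower}

Fix spaces $E_1,\dots,E_T$ and positive integers $\ell=m_0,m_1,\dots,m_T$. Let $m_{T+1}=1$, and define
\[
  V_{T+1}=\F,\qquad V_j=(E_j\otimes V_{j+1})\oplus\F .
\]
Thus $V_1=\bigoplus_{j=0}^T E_1\otimes\dots\otimes E_j$. We call the summand with $j=0$ the \emph{scalar summand} and the one with $j=T$ the \emph{full summand}.

\begin{definition}[Tower]
Choose independent matrices $Y_j\in\F^{m_j\times m_{j-1}}$ for $j\le T+1$, and vectors $u_{j,i}\in E_j$ for $j\le T$ and $i\le m_j$.
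Starting from $B_{T+1}=(1)$, define
\[
  M_{j-1}=B_jY_j\in V_j^{m_{j-1}},\qquad
  B_j=\bigl((u_{j,i}\otimes M_{j,i},\,1)\bigr)_{i\le m_j}\in V_j^{m_j},
\]
where $M_{j,i}$ is the $i$-th entry of $M_j$. The output is $M=M_0\in V_1^\ell$.
\end{definition}

For constant $m_j$, the tower uses $O(\sum_j\dim E_j)$ random bits, whereas $\dim V_1\ge\prod_j\dim E_j$. This is the source of the subexponential running time.

We also need to read the tower from the top.
Let $W_j=\F^\ell\otimes E_1\otimes\dots\otimes E_{j-1}$. Define elements of these spaces by $t_{1,k}=e_k$ and
\[
  t_{j+1,i}=\Bigl(\sum_kY_j[i,k]\,t_{j,k}\Bigr)\otimes u_{j,i}\in W_{j+1},
  \qquad
  h_j=\sum_{i,k}Y_j[i,k]\,t_{j,k}\in W_j .
\]
By induction on $j$,
\begin{equation}
\label{eq:top}
  M=\Bigl(h_1,\dots,h_{j-1},\ \sum_kt_{j,k}\otimes M_{j-1,k}\Bigr)
  \in W_1\oplus\dots\oplus W_{j-1}\oplus(W_j\otimes V_j)=V_1^\ell .
\end{equation}
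In particular, $M=(h_1,\dots,h_{T+1})$.
The vectors $h_1,\dots,h_{j-1}$ and $t_{j,k}$ depend only on the \emph{upper randomness} $\mathcal{U}_j=(Y_{j'},u_{j',i})_{j'<j}$, which is independent of $(B_j,Y_j)$.

Let $\cE$ be the event $h_1=0$. It says that every column of $Y_1$ has even weight, and it has probability $2^{-\ell}$.
From now on, $\beta=\sum_{j=1}^T(3/4)^{m_j}$.

\begin{lemma}
\label{lem:nondegenerate}
The tower has the following properties.
\begin{enumerate}[(a)]
\item A nonzero functional on $V_j$ vanishes on all entries of $B_j$ with probability at most $\beta$.
\item A nonzero functional on $W_j$ vanishes on all $t_{j,k}$ with probability at most $\beta$.
\item Every nonzero $Z\in(V_1^\ell)^*$ has $\abs{\E\chi_Z(M)}\le\beta$. If also $Z$ vanishes on $W_1$, then $\abs{\E[\chi_Z(M)\mid\cE]}\le2^\ell\beta$.
\end{enumerate}
\end{lemma}

\begin{proof}
A nonzero bilinear form takes each of the values $0$ and $1$ with probability at least $1/4$.
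For (a), use downward induction on $j$. Given $B_{j+1}$, the values of the functional on $B_j$ are independent copies of $b(u,B_{j+1}v)+b_0$, with $b$ bilinear and $u,v$ uniform.
If $b_0=1$, or if $b(u,B_{j+1}v)$ is not identically zero, they all vanish with probability at most $(3/4)^{m_j}$.
The probability of the remaining case is bounded by the inductive hypothesis for a nonzero slice $b(u,\cdot)$.

Part (b) follows in the same way by upward induction, since $t_{j+1,i}$ is bilinear in $u_{j,i}$ and the $i$-th row of $Y_j$.

For (c), let $W_j$ be the last summand on which $Z$ is nonzero. Averaging over $Y_j$ gives zero unless $Z$ vanishes on all $t_{j,k}$, so (b) applies.
The conditional bound follows from $2^\ell\one_\cE=\sum_{\xi\in W_1^*}\chi_\xi(h_1)$.
\end{proof}

\section{Lower Bounding the Reconstruction Error}

\subsection{Construction}

We first encode the formula as a space of functionals on $V_1$.
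One level $c$ of the tower plays a special role. For $Z\in V_1^*$ and $\rho\in E_c$, define the bilinear form
\[
  Z[\rho](x,v)=Z(x\otimes\rho\otimes v),\qquad x\in E_1\otimes\dots\otimes E_{c-1},\quad v\in V_{c+1}.
\]
For $Z\in(V_1^\ell)^*$, the same formula defines a form on $W_c\times V_{c+1}$.
The group $\prod_j\GL(E_j)$ acts on each summand of $V_1$, and hence on $V_1^*$.
The next lemma is proved in \Cref{app:encoding}.

\begin{restatable}[Encoding]{lemma}{Encoding}
\label{lem:encoding}
For every integer $q\ge2$ and every $\gamma>0$, there are integers $1<c<T$, a space $E_c$, and a vector $\rho_0\in E_c$ with the following property.
From a 3-CNF formula $\varphi$ one can compute in polynomial time spaces $E_j$, $j\ne c$, of dimension $O(\abs{\varphi}^\gamma)$, and a subspace $\cC\subseteq V_1^*$ supported on the full summand, such that:
\begin{enumerate}[(i)]
\item If $\varphi$ is satisfiable, then $Z[\rho_0]$ has rank one for some $Z\in\cC$. Otherwise, $Z[\rho_0]$ has rank greater than $q$ for every nonzero $Z\in\cC$.
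\item Every $Z\in V_1^*\setminus\cC$ that vanishes on the scalar summand satisfies one of the following:
\begin{enumerate}[(a)]
\item $Z$ has at least $q$ distinct images under a subgroup of $\prod_j\GL(E_j)$ that fixes $\cC$ pointwise;
\item $Z$ is supported on the full summand, and there are $\rho\in E_c$ and $\Phi\in V_{c+1}^*$ such that the condition ``$Z'[\rho](x,\cdot)\in\{0,\Phi\}$ for all $x$'' holds for every $Z'\in\cC$ and fails for $Z'=Z$.
\end{enumerate}
\end{enumerate}
\end{restatable}

Let $\pi:V_1\to\cC^*$ be the evaluation map, $(\pi v)(Z)=Z(v)$.
The constants $\ell,q,m_1,\dots,m_T$ are chosen in \Cref{subsec:proof}.

\begin{tcolorbox}
\begin{definition}[Construction]
\label{def:construction}
Build the tower on the spaces from \Cref{lem:encoding}.
\begin{itemize}
\item A \emph{seed} $\omega$ consists of all the $Y_j$ and $u_{j,i}$, subject to $\cE$, together with a vector $z\in\F^{m_c}$. Put
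\[
  \bar z_i=z_i\cdot\one[u_{c,i}=\rho_0],\qquad v_\omega=\sum_i\bar z_iM_{c,i}\in V_{c+1}.
\]
\item For $b\in\F^{m_{c-1}}$, let $M(\omega,b)$ be the output of the tower after $Y_c$ is replaced by $Y_c+\bar zb^\intercal$.
\item The \emph{view} $w$ consists of the first $\ell-1$ entries of $\pi(M(\omega,b)A)$, for independent random $b$ and $A\in\GL_\ell$.
\end{itemize}
Let $(\tensor{X},\mat{r})$ be the instance of \Cref{lem:tensor} for this pair, with $\delta=2^{-\ell-1}$.
\end{definition}
\end{tcolorbox}

Since $Y_c$ is uniform and independent of everything else, $M(\omega,b)$ has the law of $M$ given $\cE$. This law is $\GL_\ell$-invariant.
Moreover, \eqref{eq:top} shows that every $Z\in\cC^\ell$, viewed as a functional on $V_1^\ell$, satisfies
\begin{equation}
\label{eq:shift}
  Z(M(\omega,b))=Z(M(\omega,0))+\sum_kb_k\,Z[\rho_0](t_{c,k},v_\omega).
\end{equation}

\paragraph{Key idea.}
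A decomposition must discard a $\delta$ fraction of the seeds in each of $N-1$ modes. This is cheap when the discarded seeds produce few views, since the same slices are then lost in many modes.
A natural choice is the set of seeds on whose tuple some $Z\in\cC$ vanishes.
By \eqref{eq:shift}, this property survives the shift by $b$ when $v_\omega$ lies in the kernel of $Z[\rho_0]$. That costs a factor of $2$ for a form of rank one, and about $2^q$ or more when $\varphi$ is unsatisfiable.
Most of the work lies in showing that no other choice does well.

\subsection{Analysis for Unsatisfiable Formulas}

Fix $\sigma:\Omega\to[0,1]$ of mean $\delta$. Define $f:V_1^\ell\to[0,1]$ by
\[
  f(M')=\E[\sigma(\omega)\mid\pi M(\omega,b)=\pi M'],
\]
with $f(M')=0$ if the conditioning event is impossible. Then $\E[f(M)\mid\cE]=\delta$.

\begin{lemma}
\label{lem:global}
If $\varphi$ is unsatisfiable, then every $Z\in(V_1^\ell)^*$ satisfies
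\[
  \abs[\big]{\E[(f(M)-\delta)\chi_Z(M)\mid\cE]}\le q^{-1/2}+o(1).
\]
Here $o(1)\to0$ as $\min(m_1,\dots,m_T)\to\infty$ with $\ell,T,E_c$ fixed, uniformly in $\varphi$, $\sigma$, and $Z$.
\end{lemma}

\begin{proof}
All probabilities in this proof are conditional on $\cE$.
We may assume that $Z=(Z_1,\dots,Z_\ell)$ vanishes on $W_1$ and is nonzero.
By \Cref{lem:nondegenerate}(c), it suffices to bound $\abs{\E f\chi_Z}$. There are three cases.

\begin{itemize}
\item \textbf{Case 1 (some $Z_i$ satisfies (ii)(a)).}
The subgroup preserves the law of $M$, because the $u_{j,i}$ are uniform. It also preserves $\pi M$, and hence $f$.
So at least $q$ distinct images of $Z$ have the same correlation with $f$.
They all vanish on $W_1$. By \Cref{lem:nondegenerate}(c) and \Cref{fact:bessel}, $\abs{\E f\chi_Z}^2\le1/q+2^\ell\beta$.

\item \textbf{Case 2 (Case 1 fails and $Z\notin\cC^\ell$).}
All $Z_i$ are supported on the full summand, and one of them satisfies (ii)(b) for some $\rho,\Phi$.
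Choose $x\in W_c$ with $\psi=Z[\rho](x,\cdot)\notin\{0,\Phi\}$.
With probability at least $1-2\beta$, neither $\psi$ nor $\psi+\Phi$ vanishes on $B_{c+1}$.
Given such a $B_{c+1}$, each $i\le m_c$ independently satisfies
\[
  u_{c,i}=\rho,\qquad\Phi(M_{c,i})=0,\qquad\psi(M_{c,i})=1
\]
with probability at least $1/(4\abs{E_c})$. So such an $i$ exists with probability $1-o(1)$, and we take the first.
By \Cref{lem:nondegenerate}(b), with probability at least $1-2^\ell\beta$ there is a $k$ with $Z[\rho](t_{c,k},M_{c,i})=1$.
These events do not involve $Y_c$.
Flipping $Y_c[i,k]$ preserves $\pi M$, since $\Phi(M_{c,i})=0$, and it negates $\chi_Z(M)$. Hence $\E f\chi_Z=o(1)$.

\item \textbf{Case 3 ($Z\in\cC^\ell$).}
Now $\chi_Z$ is a function of $\pi M$, so $\E f\chi_Z=\E[\sigma(\omega)\chi_Z(M(\omega,b))]$.
The kernel of $v\mapsto Z[\rho_0](\cdot,v)$ has codimension greater than $q$.
We have $\bar z\ne0$ with probability $1-o(1)$, and then $v_\omega$ is uniform in the span of $B_{c+1}$.
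Expand the indicator of the kernel in characters. By \Cref{lem:nondegenerate}(a), $v_\omega$ then lies in the kernel with probability at most $2^{-q}+\beta$.
If it does not, some coefficient of $b$ in \eqref{eq:shift} is nonzero with probability at least $1-2^\ell\beta$, and the average over $b$ vanishes.
Hence $\abs{\E f\chi_Z}\le2^{-q}+o(1)$. \qedhere
\end{itemize}
\end{proof}

The following two lemmas turn this estimate into a bound on the reconstruction error. We prove them in \Cref{sec:local_global,sec:shadow}.

\begin{restatable}[Local to global]{lemma}{LocalGlobal}
\label{lem:local_global}
Given $\ell$, $T$, and $\kappa>0$, one can choose $m_1,\dots,m_T$, all larger than any prescribed number, so that for all spaces $E_1,\dots,E_T$ and all $F:V_1^\ell\to[-1,1]$,
\[
  \E_{B_1}\max_{\alpha\in(\F^{m_1\times\ell})^*}\abs[\big]{\E_{Y_1}F(B_1Y_1)\chi_\alpha(Y_1)}
  \le\max_{Z\in(V_1^\ell)^*}\abs[\big]{\E F(M)\chi_Z(M)}+\kappa .
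\]
\end{restatable}

\begin{restatable}[Expansion]{lemma}{Shadow}
\label{lem:shadow}
For every $\eta\in(0,1/2)$ there are $\ell\ge2$ and $\tau>0$ such that the following holds with $\delta=2^{-\ell-1}$.
Let $G$ be any $\F$-space, and let $f:G^\ell\to[0,1]$ be $\GL_\ell$-invariant. Suppose that all Fourier coefficients of $f-\delta$ have absolute value at most $\tau$.
Then the average $d$ of $f$ over its last argument satisfies
\[
  \E\bigl[d\cdot\one[d>\eta]\bigr]\le(1/2+\eta)\,\E f .
\]
\end{restatable}

\subsection{A Decomposition for Satisfiable Formulas}

\begin{lemma}
\label{lem:completeness}
If $\varphi$ is satisfiable, then $L(\tensor{X},\mat{r})\le\abs{\Omega}^N(4\delta+2^\ell\beta+1/\abs{\Omega})$.
\end{lemma}

\begin{proof}
Take $Z\in\cC$ such that $Z[\rho_0]$ has rank one.
Consider the seeds for which $Z$ vanishes on all entries of $M(\omega,0)$ and $Z[\rho_0](\cdot,v_\omega)=0$.
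With the rest of the seed fixed, these are $\ell$ homogeneous linear conditions on $Y_1$ and one on $z$.
So such seeds form at least a $\delta$ fraction of $\Omega$. Let $\sigma$ be the indicator of exactly $\delta\abs{\Omega}$ of them.

For these seeds, \eqref{eq:shift} shows that $Z$ vanishes on all entries of $M(\omega,b)$, for every $b$.
Thus $p_\sigma(w)>0$ only if all $\ell-1$ entries of $w$ vanish at $Z$.
By \Cref{lem:nondegenerate}(c), this has probability at most $2^{1-\ell}+2^\ell\beta=4\delta+2^\ell\beta$.
Apply \Cref{lem:tensor}(a).
\end{proof}

\subsection{Proof of \texorpdfstring{\Cref{thm:main}}{the Main Theorem}}
\label{subsec:proof}

\MainTheorem*

\begin{proof}
Choose the constants in the following order.
\begin{enumerate}
\item Take a rational $\eta\in(0,1/36)$ with $(1-\sqrt\eta)^N(1/2-3\sqrt\eta)>(4+\eta)/(8+\eps)$.
\item Take $\ell$ and $\tau$ from \Cref{lem:shadow}. Put $\delta=2^{-\ell-1}$ and $\kappa=2^{-\ell}\tau\eta\delta/3$.
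\item Take $q$ with $q^{-1/2}\le\kappa$, and take $c,T,E_c$ from \Cref{lem:encoding}.
\item Take $m_1,\dots,m_T$ from \Cref{lem:local_global}, so large that the $o(1)$ term in \Cref{lem:global} is at most $\kappa$ and $2^\ell\beta+1/\abs{\Omega}\le\eta\delta$.
\end{enumerate}
None of these depends on $\varphi$. The number $\abs{\Omega}$ is a power of two exceeding $1/\delta$, so $\delta\abs{\Omega}$ is an integer.
A seed has $O(\abs{\varphi}^\gamma)$ bits. Enumerating all $(\omega,b,A)$ therefore produces $\tensor{X}$ in time $2^{O(\abs{\varphi}^\gamma)}$.
Set $\theta=(4+\eta)\delta\abs{\Omega}^N$. \Cref{lem:completeness} settles the satisfiable case.

Suppose that $\varphi$ is unsatisfiable. Take $\sigma$ from \Cref{lem:tensor}(b), and let $f$ be the associated function.
Call a view \emph{heavy} if $p_\sigma(w)>\sqrt\eta$. By Markov's inequality, heavy views have probability at most $\delta/\sqrt\eta$.
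Let $\bar f(M)=\E_Af(MA)$, with $A\in\GL_\ell$. The definition of $f$ and the $\GL_\ell$-invariance of the law of $M$ give
\[
  a:=\E\bigl[p_\sigma(w)\one[w\text{ is heavy}]\bigr]
  =\E\bigl[\bar f(M)\one[\pi M_{<\ell}\text{ is heavy}]\bigm|\cE\bigr],
\]
where $M_{<\ell}$ consists of the first $\ell-1$ entries of $M$.

Given $\cE$, the matrix $Y_1$ is uniform in $G^\ell$, where $G\subseteq\F^{m_1}$ is the space of even-weight vectors.
Call $B_1$ \emph{regular} if all Fourier coefficients of $Y_1\mapsto\bar f(B_1Y_1)-\delta$ on $G^\ell$ have absolute value at most $\tau$.
Let $F=(f-\delta)\one_\cE$, which is a function of $M$.
Each of these coefficients is an average of numbers $2^\ell\,\E_{Y_1}F(B_1Y_1)\chi_\alpha(Y_1)$, with $Y_1$ now unconditioned.
By \Cref{lem:global,lem:local_global} and Markov's inequality, $B_1$ is regular except with probability $3\kappa2^\ell/\tau=\eta\delta$.

For fixed $B_1$, let $d$ be the average of $\bar f(B_1Y_1)$ over the last column of $Y_1\in G^\ell$.
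Heaviness does not depend on this column. Splitting according to whether $d\le\eta$, and applying \Cref{lem:shadow} to each regular $B_1$, we get
\[
  a\le\eta\cdot\frac{\delta}{\sqrt\eta}+\Bigl(\frac12+\eta\Bigr)\delta+\eta\delta\le\Bigl(\frac12+3\sqrt\eta\Bigr)\delta .
\]
The quantity $1-(1-p)^{N-1}$ is at least $p$ for all $p\in[0,1]$, and at least $(1-\sqrt\eta)^N(N-1)p$ for $p\le\sqrt\eta$. Therefore
\[
  \frac{L(\tensor{X},\mat{r})}{\abs{\Omega}^N}
  \ge(1-\sqrt\eta)^N\bigl((N-1)(\delta-a)+a\bigr)
  \ge(1-\sqrt\eta)^N\Bigl(\frac12-3\sqrt\eta\Bigr)N\delta
  >\frac{N}{8+\eps}(4+\eta)\delta . \qedhere
\]
\end{proof}

\begin{proof}[Proof of \Cref{cor:main}]
Suppose that an algorithm has ratio at most $N/(8+\eps)$ and runs in time $2^{O(\log^Cs)}$ on inputs of size $s$, where $C\ge1$.
On the instance from \Cref{thm:main}, its error is at most $N\theta/(8+\eps)$ exactly when $\varphi$ is satisfiable.
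This decides 3-SAT in time $2^{O(\abs{\varphi}^{C\gamma})}$ for every $\gamma>0$, so $\mathrm{NP}\subseteq\mathrm{SUBEXP}$.
\end{proof}

The same argument excludes bounded-error randomized algorithms if $\mathrm{NP}\not\subseteq\bigcap_{\gamma>0}\mathrm{BPTIME}(2^{n^\gamma})$.

\section{From Local to Global Fourier Coefficients}
\label{sec:local_global}

We prove \Cref{lem:local_global} one level at a time.
The main point is that a low-rank matrix has many decompositions into rank-one terms, so a function of the matrix cannot favor one of them.

\subsection{One Level}

Let $E,E',H$ be spaces, let $\Xi$ be a finite set, and put $V=(E\otimes E')\oplus\F$.
A random \emph{atom} is $x=(u\otimes v,1)\in V$, with $u\in E$ and $v\in E'$ independent.
Let $B=(x_1,\dots,x_m)$ consist of independent atoms. Let $Y\in\F^{m\times K}$ be uniform, with rows $y_i$, so that $BY=\sum_ix_iy_i$.

\begin{lemma}
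\label{lem:agreement}
Let $\eps\in(0,1)$ and $s\ge1$. Let $K$ be sufficiently large in terms of $\eps,s$, and let $m$ be sufficiently large in terms of $\eps,s,K$.
Suppose that $g:V^K\times\Xi\times H^K\to[-1,1]$ satisfies:
\begin{itemize}
\item for each $M$, the function $g(M,\cdot,\cdot)$ is nonzero at no more than $s$ points;
\item $g(MA,\xi,aA)=g(M,\xi,a)$ for all $A\in\GL_K$.
\end{itemize}
Then
\[
  \E_B\max_{\xi\in\Xi,\ \zeta\in H^m}\abs[\big]{\E_Yg(BY,\xi,\zeta Y)}\le\mu+4\eps,
  \quad\text{where}\quad
  \mu=\max_{\xi\in\Xi,\ Z\in\Hom(V,H)}\abs[\big]{\E_{B,Y}g(BY,\xi,Z(BY))}.
\]
\end{lemma}

\begin{proof}
Put $\tau=\eps^2/100$ and $k_0=\lceil2s/\tau\rceil$. Take $K$ with $(3/4)^K\le s/k_0^2$ and $s/(2^K-1)\le\tau/2$.
We will choose a large integer $J$, then a large integer $n_0$, and finally $m$.
Suppose that the conclusion fails. Then, with probability at least $\eps$ over $B$, some $(\xi,\zeta)$ has $\abs{\E_Yg(BY,\xi,\zeta Y)}\ge\mu+3\eps$.

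\medskip\noindent\textbf{Step 1: labeling new atoms.}
Fix such $B,\xi,\zeta$, and consider the real vector $\Psi(Y)=(g(BY,\xi,\zeta Y+b))_{b\in H^K}$.
It satisfies $\norm{\Psi}_1\le s$ and $\norm{\Psi}_2^2\le s$.
Its mean is constant on each $\GL_K$-orbit of $b$, and every nonzero orbit has at least $2^K-1$ elements. So $\abs{\E\Psi_b}\le\tau/2$ for $b\ne0$.

For disjoint sets $I$ of rows, the random vectors $\E[\Psi\mid Y_I]-\E\Psi$ are orthogonal.
Hence a random set $I$ of $n_0J$ rows satisfies
\[
  \E_I\E_{Y_I}\norm[\big]{\E[\Psi\mid Y_I]-\E\Psi}_2^2\le s/\lfloor m/(n_0J)\rfloor .
\]
The matrix $Y_I$ takes only $2^{Kn_0J}$ values. So for large $m$, at least half of the sets $I$ satisfy
\begin{equation}
\label{eq:insensitive}
  \norm[\big]{\E[\Psi\mid Y_I]-\E\Psi}_\infty\le\tau/2\quad\text{for every value of }Y_I .
\end{equation}

Write $B=(B^\circ,B^\bullet)$, where $B^\bullet$ consists of the last $n_0J$ atoms. Given $B^\circ$, $\xi$, and labels $\zeta^\circ\in H^{m-n_0J}$, define
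\[
  \bar g(M,a)=\E_{Y^\circ}\,g(B^\circ Y^\circ+M,\ \xi,\ \zeta^\circ Y^\circ+a).
\]
Call a sequence $B'$ of atoms, of any length, \emph{consistent} if it has labels $\zeta'$ such that, for all $Y'$,
\[
  \abs{\bar g(B'Y',\zeta'Y')-\bar g(0,0)}\le\tau
  \qquad\text{and}\qquad
  \abs{\bar g(B'Y',a)}\le\tau\ \text{ for all }a\ne\zeta'Y'.
\]
Subsequences of a consistent sequence are consistent, with the restricted labels.
By \eqref{eq:insensitive} and the exchangeability of the atoms, with probability at least $\eps/2$ there is a pair $(\xi,\zeta^\circ)$ for which $B^\bullet$ is consistent and
\begin{equation}
\label{eq:large}
  \abs{\bar g(0,0)}\ge\mu+2\eps .
\end{equation}
For each $B^\circ$, fewer than $k_0$ pairs satisfy \eqref{eq:large}. This follows from \Cref{fact:list}, because distinct pairs give the same $(\xi,\zeta^\circ Y^\circ)$ with probability at most $2^{-K}$.

Thus, with probability at least $\eps/4$, the sequence $B^\circ$ admits a single pair $(\xi,\zeta^\circ)$ that satisfies \eqref{eq:large} and makes $B^\bullet$ consistent with probability at least $\eps/(4k_0)$.
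Call such a $B^\circ$ \emph{useful}, and fix its pair.
Since $B^\bullet$ consists of $n_0$ independent blocks of length $J$, a single block is consistent with probability at least
$1-\kappa$, where $\kappa=1-(\eps/(4k_0))^{1/n_0}$ tends to $0$ as $n_0\to\infty$.

\medskip\noindent\textbf{Step 2: the labels are linear.}
Fix a useful $B^\circ$. Since $\abs{\bar g(0,0)}>2\tau$, a consistent atom $(u\otimes v,1)$ has a unique label $z(u,v)$. Define $z$ arbitrarily on the other pairs.
For the same reason, two consistent pairs of atoms with equal sums have equal label sums: take both rows of $Y'$ to be the same nonzero vector.
Now
\[
  u\otimes v+u'\otimes v'=(u+u')\otimes v+u'\otimes(v+v'),
\]
and each side comes from two independent atoms. So with probability at least $1-2\kappa$,
\begin{equation}
\label{eq:four}
  z(u,v)+z(u+u',v)=z(u',v')+z(u',v+v').
\end{equation}
Given $(u',v)$, the two sides are independent. Let $D(u',v)$ be the most likely value of the left side. Then both sides equal $D(u',v)$ with probability $1-O(\kappa)$.
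Telescoping the left and right sides shows that $D$ is additive in each argument with probability $1-O(\kappa)$.

Apply \Cref{fact:blr} for each $v$ to obtain linear maps $D_v\in\Hom(E,H)$ with $D_v(u)=D(u,v)$ with probability $1-O(\kappa)$.
Distinct linear maps differ on at least half of their inputs, so $v\mapsto D_v$ is additive with probability $1-O(\kappa)$.
A second application of \Cref{fact:blr} gives a bilinear map $D_0$ that agrees with $D$ with probability $1-O(\kappa)$.
By \eqref{eq:four}, resampling either argument changes $z+D_0$ with probability $O(\kappa)$. So $z+D_0$ equals a constant with probability $1-O(\kappa)$.

We have found $Z\in\Hom(V,H)$ with $z(u,v)=Z(u\otimes v,1)$ with probability $1-O(\kappa)$.
If $n_0$ is large in terms of $J$, a random block $B'$ of $J$ atoms is consistent with labels $Z(B')$ with probability at least $1-\tau$. Hence
\begin{equation}
\label{eq:decoded}
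  \abs[\big]{\E_{B',Y'}\,\bar g(B'Y',Z(B'Y'))}\ge\mu+2\eps-3\tau .
\end{equation}

\medskip\noindent\textbf{Step 3: removing the dependence on $B^\circ$.}
Let $B^\circ$ be random again. From now on $B=(B^\circ,B')$ and $Y=(Y^\circ,Y')$ have length $m'=m-n_0J+J$.
For $\lambda=(\xi,Z,b)\in\Xi\times\Hom(V,H)\times H^K$, put $g_\lambda(M)=g(M,\xi,Z(M)+b)$. We claim that for large $J$,
\begin{equation}
\label{eq:uniform}
  \E_{B^\circ,Y}\Delta\le5\tau,\qquad\text{where}\quad
  \Delta=\max_\lambda\abs[\big]{\E_{B'}g_\lambda(BY)-\E_Bg_\lambda(BY)} .
\end{equation}
Take $k$ with $2^{-k}k_0\le\tau^2$, and split the last $J$ indices into halves $I'$ and $I''$.
For large $J$, with probability at least $1-\tau$, every vector in $\F^K$ occurs at least $k$ times as a row of $Y$ in each half. Fix such a $Y$.
The $\F$-coordinates of $BY$ are now fixed. Absorbing their contribution into $b$, we may restrict to maps $Z$ that vanish on the summand $\F$.

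Let $g'_\lambda$ be the average of $g_\lambda(BY)$ over the atoms in $I'$.
With the other atoms fixed, two distinct $\lambda$ give the same $(\xi,Z(BY)+b)$ with probability at most $(3/4)^K$.
Indeed, this is impossible if their maps $Z$ agree. Otherwise, use $K$ indices in $I'$ with rows $e_1,\dots,e_K$, and note that a nonzero bilinear map takes any given value with probability at most $3/4$.
By \Cref{fact:list}, at every point fewer than $k_0$ of the functions $g''_\lambda=g'_\lambda\one[\abs{g'_\lambda}\ge\tau]$ are nonzero. Thus $\sum_\lambda\E(g''_\lambda)^2\le k_0$.

Regard $g''_\lambda$ as a function of $(u_i,v_i)_{i\notin I'}$. It depends only on $\sum_{i\notin I'}x_iy_i$.
Group the indices into classes according to $y_i$.
Within a class, we can multiply the tuple of $u_i$ by an invertible matrix $A$ and the tuple of $v_i$ by $(A^{-1})^\intercal$ without changing $\sum u_i\otimes v_i$.
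So the Fourier coefficients of $g''_\lambda$ are constant on the orbits of these transformations.
A nontrivial character has a nonzero $u$-part or $v$-part in some class, and this class contains $k$ indices from $I''$.
At most a $2^{-k}$ fraction of its orbit is therefore trivial on $I''$.
Averaging over the atoms in $I''$ retains only the characters that are trivial on $I''$, so the variance of this average is at most $2^{-k}\E(g''_\lambda)^2$.
Bounding a maximum by a Euclidean norm gives
\[
  \E_{B^\circ}\Delta\le2\tau+(2^{-k}k_0)^{1/2}\le3\tau .
\]
The remaining matrices $Y$ contribute at most $2\tau$. This proves \eqref{eq:uniform}.

\medskip\noindent\textbf{Step 4: the contradiction.}
By \eqref{eq:uniform}, some useful $B^\circ$ has $\E_Y\Delta\le20\tau/\eps=\eps/5$.
Take its $\xi,\zeta^\circ,Z$, and define the fixed vector $\zeta^*=(\zeta^\circ+Z(B^\circ),0,\dots,0)\in H^{m'}$.
The expectation in \eqref{eq:decoded} equals $\E_Y\E_{B'}g_{(\xi,Z,\zeta^*Y)}(BY)$.
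So a fresh sequence $\widetilde B$ of $m'$ atoms satisfies
\begin{equation}
\label{eq:final}
  \abs[\big]{\E_{\widetilde B,Y}\,g(\widetilde BY,\ \xi,\ Z(\widetilde BY)+\zeta^*Y)}\ge\mu+2\eps-3\tau-\eps/5\ge\mu+\eps .
\end{equation}
If $\zeta^*\ne0$, it has both zero and nonzero entries, so it has at least $m'\ge k_0$ distinct permutations.
They all satisfy \eqref{eq:final}, and any two have the same product with $Y$ with probability at most $2^{-K}$. This contradicts \Cref{fact:list}.

If $\zeta^*=0$, compare \eqref{eq:final} with the definition of $\mu$, which uses $m$ atoms.
Given the number of nonzero rows of $Y$, the law of $\widetilde BY$ does not depend on the number of atoms.
For fixed $K$ and $m-m'$, the distributions $\mathrm{Bin}(m',1-2^{-K})$ and $\mathrm{Bin}(m,1-2^{-K})$ have total variation distance tending to $0$ as $m\to\infty$.
So \eqref{eq:final} is impossible for large $m$.
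\end{proof}

\subsection{All Levels}

\LocalGlobal*

\begin{proof}
Put $\tau=\min(\kappa,1)/(10T)$, and take all $m_j$ large enough that $\beta\le\tau^2/2$.
Let $H_j=W_j^*$ and $\Xi_j=(W_1\oplus\dots\oplus W_{j-1})^*$. For $\xi\in\Xi_j$ and $a\in H_j^{m_{j-1}}$, define
\[
  \chi^j_{\xi,a}=(-1)^{\xi(h_1,\dots,h_{j-1})+\sum_ka_k(t_{j,k})},
  \qquad
  \Theta_j=\E_{B_j}\max_{\xi\in\Xi_j,\ \zeta\in H_j^{m_j}}\abs[\big]{\E[F(M)\chi^j_{\xi,\zeta Y_j}\mid B_j]} .
\]
Then $\Theta_1$ is the left side of the desired inequality, and $\Theta_{T+1}$ is the maximum on the right side.
It suffices to prove $\Theta_j\le\Theta_{j+1}+10\tau$ whenever $m_j$ is large in terms of $m_{j-1}$ and $\tau$.

By \eqref{eq:top}, we can write $F(M)=F_j(\mathcal{U}_j,M_{j-1})$. For $M'\in V_j^K$ and $a\in H_j^K$, let
\[
  g_0(M',\xi,a)=\E_{\mathcal{U}_j,Y'}\bigl[F_j(\mathcal{U}_j,M'Y')\,\chi^j_{\xi,aY'}\bigr],\qquad Y'\in\F^{K\times m_{j-1}} .
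\]
This function is $\GL_K$-invariant.
If $(\xi,a)\ne0$, then $\abs{\E\chi^j_{\xi,aY'}}\le\beta$. For $a\ne0$, this follows by averaging over $Y'$ and using \Cref{lem:nondegenerate}(b). For $a=0$, it is \Cref{lem:nondegenerate}(c).
By \Cref{fact:bessel}, the truncation $g=g_0\one[\abs{g_0}\ge\tau]$ satisfies both hypotheses of \Cref{lem:agreement} with $s=2/\tau^2$.

Fix $B_{j+1}$. Put $E=E_j$ and $E'=\F^{m_{j+1}}$, and map $V$ to $V_j$ by $(u\otimes v,e)\mapsto(u\otimes B_{j+1}v,e)$.
Then $B_j$ is the image of a sequence $B$ of independent atoms $(u_{j,i}\otimes v_i,1)$, where $v_i$ is the $i$-th column of $Y_{j+1}$.
Apply \Cref{lem:agreement}, with $\eps=\tau$, to the pullback of $g$.

For large $K$, the matrix $Y'$ has full column rank with probability at least $1-\tau$, and then $YY'$ is uniform.
So replacing $Y_j$ by $YY'$ and $g_0$ by $g$ changes each correlation by at most $3\tau$. Doing this on both sides gives
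\[
  \Theta_j\le\E_{B_{j+1}}\max_{\xi\in\Xi_j,\ Z\in\Hom(V,H_j)}\abs[\big]{\E[F(M)\chi^j_{\xi,Z(B)Y_j}\mid B_{j+1}]}+10\tau .
\]
Every $Z$ has the form $Z(u\otimes v,e)(t)=(\zeta'v)(t\otimes u)+e\,\xi'(t)$, with $\zeta'\in H_{j+1}^{m_{j+1}}$ and $\xi'\in W_j^*$.
The definitions of $t_{j+1,i}$ and $h_j$ give $\chi^j_{\xi,Z(B)Y_j}=\chi^{j+1}_{(\xi,\xi'),\zeta'Y_{j+1}}$.
The first term on the right is therefore $\Theta_{j+1}$.
\end{proof}

\section{Expansion of Functions with Small Fourier Coefficients}
\label{sec:shadow}

We first recall a standard stability statement. Write $U_H$ for the uniform distribution on a subspace $H$.

\begin{lemma}
\label{lem:subgroup}
Let $\mu$ be a probability distribution on $G$, and let $\kappa=\E_{y\sim\mu}\norm{\mu-\mu(\cdot+y)}_1$.
Then $\norm{\mu-U_H}_1=O(\sqrt\kappa)$ for some subspace $H$.
\end{lemma}

\begin{proof}
We may assume $\kappa<1/100$. The numbers $\hat\mu(\alpha)=\E_{y\sim\mu}\chi_\alpha(y)$ satisfy $\abs{\hat\mu(\alpha)}(1-\hat\mu(\alpha))\le\kappa$.
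So either $\abs{\hat\mu(\alpha)}\le2\kappa$ or $\hat\mu(\alpha)\ge1-2\kappa$.
Since $1-\hat\mu$ is subadditive, the $\alpha$ of the second kind form a subspace $H^\perp$. Averaging over it gives $\mu(H)\ge1-2\kappa$.

The unit vector $\sqrt\mu$ satisfies $\E_{y\sim\mu}\norm{\sqrt\mu-\sqrt\mu(\cdot+y)}_2^2\le\kappa$.
By Parseval's identity, its Fourier weight outside $H^\perp$ is at most $\kappa$.
Thus $\sqrt\mu$ is within $\sqrt\kappa$ of a function that is constant on cosets of $H$, and it has norm at most $\sqrt{2\kappa}$ outside $H$.
It follows that $\norm{\mu-U_H}_1\le2\norm{\sqrt\mu-\sqrt{U_H}}_2=O(\sqrt\kappa)$.
\end{proof}

\Shadow*

\begin{proof}
We take $\ell$ large and then $\tau\le\delta/2$ small, so that $\delta/2\le\E f\le2\delta$.
Let $P$ be the distribution on $G^\ell$ with density $f/\E f$. Suppose for a contradiction that $P[d>\eta]>1/2+\eta$.

\medskip\noindent\textbf{Step 1: from a majority of directions to all directions.}
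For nonzero $a\in\F^\ell$, let $d^a(x)=\E_{y\in G}f(x+ya)$, so that $d=d^{e_\ell}$. Call $a$ \emph{good} for $x$ if $d^a(x)>\eta$.
By invariance, each $a$ is good with $P$-probability greater than $1/2+\eta$.
Let $\cS$ be the set of $x$ for which at least a $(1+\eta)/2$ fraction of the nonzero $a$ are good. Then $\cS$ is $\GL_\ell$-invariant and $P(\cS)\ge\eta$.

Let $a,b$ be distinct and nonzero, and let $d^{a,b}(x)=\E_{y,y'}f(x+ya+y'b)$.
On a coset $\{x+ya+y'b\}$, the function $d^a$ depends only on $y'$, and $d^b$ only on $y$.
So both directions are good on at most a $(d^{a,b}/\eta)^2$ fraction of the coset. For $\lambda>0$, this gives
$P[a,b\text{ good},\ d^{a,b}\le\lambda]\le\lambda/\eta^2$.
Averaging in direction $a+b$ gives $P[d^{a+b}\le\lambda d^{a,b}]\le\lambda$. Hence
\[
  P[a,b\text{ good},\ d^{a+b}\le\lambda^2]\le2\lambda/\eta^2 .
\]
If $x\in\cS$ and $2^\ell\ge4/\eta$, there are at least $\eta2^{\ell-1}$ vectors $a$ such that $a$ and $a+e_\ell$ are both good.
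Summing over $a$ gives $P[x\in\cS,\ d\le\lambda^2]\le4\lambda/\eta^3$.

Let $P'$ be $P$ conditioned on $\cS$, and write $\E'$ for its expectation.
Its density is $f\one_\cS/\delta'$, where $\delta'=P(\cS)\E f\in[\eta\delta/2,2\delta]$.
Let $p_j\le1/\delta'$ be the density of its first $j$ entries.
Since $\delta'p_{\ell-1}$ is the average of $f\one_\cS$ over the last entry, $P'[\delta'p_{\ell-1}\le\lambda d]\le\lambda/\eta$.
Thus $P'[\delta'p_{\ell-1}\le\lambda^3]\le5\lambda/\eta^4$ for all $\lambda>0$. Integrating this tail bound gives
\begin{equation}
\label{eq:entropy}
  \E'\log\frac1{\delta'p_{\ell-1}}\le C,
\end{equation}
where $C$ depends only on $\eta$.

\medskip\noindent\textbf{Step 2: conditioning.}
Let $D_j=\E'\log p_j$ and $\Delta_j=D_{j+1}-D_j$. Thus $\Delta_j\ge0$ is the expected relative entropy, with respect to $U_G$, of the law of $x_{j+1}$ given $x_1,\dots,x_j$.
By exchangeability,
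\[
  \Delta_{j+1}-\Delta_j=I(x_{j+1};x_{j+2}\mid x_1,\dots,x_j)\ge0 .
\]
By \eqref{eq:entropy} and $D_\ell\le\log(1/\delta')$, all $\Delta_j$ are at most $C$.
So for any integer $1\le k\le\ell-2$, some $j\in[\ell-k-1,\ell-2]$ has mutual information at most $C/k$. This $j$ also satisfies
\begin{equation}
\label{eq:dense}
  \E'\log\frac1{\delta'p_j}\le C(k+1).
\end{equation}
Below, $o(1)$ denotes a quantity tending to $0$ as $k\to\infty$, at a rate depending only on $\eta$.

Now write $x=(x_1,\dots,x_j)$ and $y=x_{j+1}$.
Let $\mu_x$ be the $P'$-law of $y$ given $x$, and let $\mu_{x,y}$ be the law of $x_{j+2}$ given $(x,y)$.
Pinsker's inequality gives $\E'\norm{\mu_{x,y}-\mu_x}_1=o(1)$.
By $\GL_\ell$-invariance, $\mu_{x,y}$ is invariant under translation by $y$.
Also, for each $b\in\F^j$, the pair $(x+yb,y)$ has the same law as $(x,y)$, and $\mu_{x+yb,y}=\mu_{x,y}$. Therefore
\[
  \E'\norm{\mu_x-\mu_x(\cdot+y)}_1=o(1)
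  \qquad\text{and}\qquad
  \E'\norm{\mu_{x+yb}-\mu_x}_1=o(1).
\]
Let $H(x)$ be a subspace minimizing $\norm{\mu_x-U_H}_1$.
\Cref{lem:subgroup} gives $\E'\norm{\mu_x-U_{H(x)}}_1=o(1)$.
Uniform distributions on distinct subspaces are at $\ell_1$-distance at least $1$. So $P'[H(x+yb)\ne H(x)]=o(1)$, uniformly in $b$.

The relative entropy of $\mu_x$ with respect to $U_G$ is at least $(\mu_x(H)\operatorname{codim}H-1)\log2$ for every subspace $H$.
Since $\Delta_j\le C$, Markov's inequality shows that $\operatorname{codim}H(x)\le C':=30C+2$ with probability at least $0.9-o(1)$.

\medskip\noindent\textbf{Step 3: averaging over the subspaces.}
Let $p^H(x)=p_j(x)\one[H(x)=H]$.
The map $(H,x,y)\mapsto(H,x+yb,y)$ changes the law of $(H(x),x,y)$ by $o(1)$ in total variation. So does resampling $y$ from $U_{H(x)}$. Consequently,
\[
  \sum_H\E_{x\in G^j,\ y\in H,\ b\in\F^j}\abs{p^H(x+yb)-p^H(x)}=o(1).
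\]
Consider the random walk on $H^j$ with steps $yb$. Its eigenvalue at a nonzero $(\alpha_1,\dots,\alpha_j)\in(H^*)^j$ is $\Pr_y[\alpha_i(y)=0\text{ for all }i]\le1/2$.
So for an indicator function on a coset of $H^j$, the mean absolute difference between two independent points is at most twice that across one step.
Integrating over level sets extends this to all nonnegative functions. If $\Pi_H$ denotes averaging over cosets of $H^j$, we obtain
\begin{equation}
\label{eq:flat}
  \sum_H\E\abs{p^H-\Pi_Hp^H}=o(1).
\end{equation}

Take $\tau\le2^{-C'\ell}\delta$, and let $\operatorname{codim}H\le C'$.
The mean of $f$ on a coset of $H^j\times G^{\ell-j}$ is a signed sum of at most $2^{C'\ell}$ Fourier coefficients, so it is at most $2\delta$.
Hence $\Pi_Hp^H\le2\delta/\delta'\le4/\eta$. By \eqref{eq:flat},
\[
  P'\bigl[\operatorname{codim}H(x)\le C',\ p_j(x)\ge8/\eta\bigr]=o(1).
\]
On the other hand, \eqref{eq:dense} and Markov's inequality give $p_j\ge e^{-10C(k+1)}/(2\delta)$ with probability at least $0.9$.
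This bound exceeds $8/\eta$ when $\ell$ is large in terms of $k$, so the displayed probability is at least $0.8-o(1)$.
Choosing $k$ large, and then $\ell$ large, gives a contradiction.
\end{proof}

\section{Conclusion}

We have shown that, unless $\mathrm{NP}\subseteq\mathrm{SUBEXP}$, every efficient Tucker decomposition algorithm has a worst-case approximation ratio of at least $N/8$.
The linear loss that \citet{fahrbach2025tight} found in HOSVD, ST-HOSVD, and HOOI therefore cannot be avoided by a different method.

The exact constant remains open.
Our proof loses a factor of $2$ three times: in dropping one entry of the tuple, in the condition on $v_\omega$, and in \Cref{lem:shadow}.
Can the lower bound be raised to $N/(1+\eps)$ under the same assumption, and does a linear lower bound already follow from $\mathrm{P}\ne\mathrm{NP}$?

\newpage
\appendix
\section{Appendix}

\subsection{The Rank Gap}

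The following statement is known; see \citet{guruswami2026strong}, who also use moment matrices.
We give a short proof by the flat extension method of \citet{curto1996solution}.

\begin{lemma}
\label{lem:rank_gap}
For each fixed $q\ge2$, a 3-CNF formula $\varphi$ can be mapped in polynomial time to a space $\mathcal{M}$ of square matrices over $\F$ with the following property.
If $\varphi$ is satisfiable, then $\mathcal{M}$ contains a matrix of rank one. Otherwise, all its nonzero matrices have rank greater than $q$.
\end{lemma}

\begin{proof}
Let $\mathcal{A}_e$ be the space of polynomials of degree at most $e$ in the variables $z_i$ of $\varphi$, modulo $z_i^2=z_i$.
Write each clause as an equation $g=0$ with $g\in\mathcal{A}_3$.
Put $s=4q$. Let $\mathcal{M}$ consist of the forms $(a,b)\mapsto\Lambda(ab)$ on $\mathcal{A}_s$, where $\Lambda\in\mathcal{A}_{2s}^*$ vanishes on $g\mathcal{A}_{2s-3}$ for each clause $g$.
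Evaluation at a satisfying assignment gives a form of rank one.

Conversely, let a nonzero form in $\mathcal{M}$ have rank at most $q$.
Take a minimal set $S$ with $\Lambda(z^S)\ne0$, where $z^S=\prod_{i\in S}z_i$.
The rows $z^{S'}$ and columns $z^{S\setminus S'}$, for $S'\subseteq S$ of size $\lfloor\abs{S}/2\rfloor$, form an identity matrix of size at least $\abs{S}$. So $\abs{S}\le q$.
The ranks of the form on $\mathcal{A}_q,\mathcal{A}_{q+3},\dots,\mathcal{A}_{4q}$ are therefore $q+1$ nondecreasing integers in $[1,q]$.
Hence the ranks on $\mathcal{A}_e$ and $\mathcal{A}_{e+3}$ are equal and positive for some $e\le s-3$.

Let $Q\ne0$ be the quotient of $\mathcal{A}_{e+3}$ by the radical of the form on that space. By the equality of ranks, $\mathcal{A}_e$ maps onto $Q$.
For $a\in\mathcal{A}_{e+2}$, define $T_i[a]=[z_ia]$.
This is well defined: if $[a]=0$, then $\Lambda(z_ia\cdot b)=\Lambda(a\cdot z_ib)=0$ for all $b\in\mathcal{A}_e$.
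Computing with representatives in $\mathcal{A}_e$ shows that the $T_i$ are commuting idempotents, and that $g(T_1,T_2,\dots)=0$ for every clause $g$.
They have a common eigenvector, and its eigenvalues form a satisfying assignment.
\end{proof}

\subsection{Proof of \texorpdfstring{\Cref{lem:encoding}}{the Encoding Lemma}}
\label{app:encoding}

\Encoding*

\begin{proof}
We first describe the space $\mathcal{M}$ from \Cref{lem:rank_gap} by a constant number of polynomial identities. We then express these identities through symmetries.

\medskip\noindent\textbf{Step 1: polynomial identities.}
Choose a constant $h$ such that, after padding with zeros, the matrices in $\mathcal{M}$ have side length $d^h$ for an integer $d=O(\abs{\varphi}^\gamma)$.
Identify a matrix with a polynomial $P(x,y)$ of individual degree less than $d$. Here $x$ and $y$ each consist of $h$ variables, and their monomials index rows and columns.
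Let $P_\alpha$, for $\alpha\in\{0,\dots,d-1\}^{2h}$, be its coefficients.
Then $\mathcal{M}$ is defined by equations $\sum_\alpha C_{\alpha'\alpha}P_\alpha=0$, with $\alpha'$ in the same index set.

Introduce a block $x'$ of $h$ variables, and blocks $y',y''$ of $2h$ variables each.
Call the $2h$ variables in $x,x'$ \emph{upper}, and the $5h$ variables in $y,y',y''$ \emph{lower}. Let
\[
  \Phi_0=1+\sum_{\alpha,\alpha'}C_{\alpha'\alpha}\,(y')^{(d,\dots,d)-\alpha}\,(y'')^{\alpha'} .
\]
Its constant term is $1$. Impose the following conditions on polynomials $P^0,\dots,P^3$ of individual degree at most $2d$ in all $7h$ variables:
\begin{enumerate}
\item $P^0$ involves only $x,y$, with individual degree less than $d$.
\item $P^1$ is obtained from $P^0$ by substituting $x'$ for $y$.
\item $P^2$ is $\Phi_0$ times a polynomial in the upper variables.
\item Setting the lower variables to zero in $P^2$ gives $P^1$.
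\item $P^3$ is obtained from $P^2$ by substituting $y'$ for $(x,x')$.
\item The coefficient of $(y')^{(d,\dots,d)}$ in $P^3$ is zero.
\end{enumerate}
Conditions 1--5 force $P^3=P^0(y')\Phi_0$.
The coefficient in condition 6 is then $\sum_{\alpha'}(y'')^{\alpha'}\sum_\alpha C_{\alpha'\alpha}P^0_\alpha$.
So $P^0$ extends to a solution exactly when it lies in $\mathcal{M}$, and the extension is unique.

Carry out the substitutions one variable at a time, with a new unknown for each intermediate result.
To say that $P^+$ is obtained from $P$ by substituting a variable $b$ for a variable $a$, introduce an unknown $Q$ and require that
\[
  P+P^+=(a+b)Q,\qquad P^+\text{ is free of }a,\qquad\deg_aQ,\ \deg_bQ<2d .
\]
These conditions determine $P^+$ and $Q$ from $P$. They can be met in each of our substitutions, where $\deg_aP<d$ and $\deg_bP\le d$.

Let $\cP$ be the space of univariate polynomials of degree at most $2d$.
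Let $\mathcal{O}$ be the following list of six operators on $\cP$: the identity, multiplication by the variable followed by truncation, and the projections onto the monomials of degree $0$, degree less than $d$, degree $d$, and degree less than $2d$.
An \emph{expression} is a sum of terms $(A_1\otimes\dots\otimes A_{7h})P$, with $A_i\in\mathcal{O}$ and $P$ an unknown.
Every condition above, except condition 3, now says that certain expressions vanish.
Neither the number $k$ of unknowns nor the formal expressions depend on $\varphi$.
Projection to $P^0$ is an isomorphism from the solution space to $\mathcal{M}$.

\medskip\noindent\textbf{Step 2: symmetries for one variable.}
Choose $p\ge3$ with $\abs{\GL_p}>q!$. The group $\GL_p$ is simple, so in any action its orbits have size $1$ or greater than $q$.
Define $\Sigma$ and $E$ by
\[
  \Sigma=\F^p\oplus(\F^{\mathcal{O}}\otimes\F^p),\qquad E^*=(\cP\otimes\F^p)\oplus(\cP\otimes\F^p).
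\]
For $i=1,2$, let a copy $\Gamma_i$ of $\GL_p$ act on the factor $\F^p$ in the $i$-th summand of both spaces.
For $A\in\mathcal{O}$, let $J_A$ be the involution that acts on $\Sigma$ and $E^*$ by
\[
  (s,s')\mapsto(s,\ s'+e_A\otimes s),\qquad(a,a')\mapsto(a,\ a'+(A\otimes I)a).
\]
We use the eight groups $\Gamma_1$, $\Gamma_2$, and $J_A\Gamma_2J_A$.

We claim that the linear maps $\Sigma\to E^*$ commuting with all eight groups are exactly the maps $\widetilde P$, for $P\in\cP$, given by
\[
  \widetilde P(s,0)=(P\otimes s,0),\qquad\widetilde P(0,e_A\otimes s)=(0,AP\otimes s).
\]
These maps commute with $\Gamma_1$, $\Gamma_2$, and every $J_A$.
Conversely, $\GL_p$ fixes no nonzero vector of $\F^p$ and commutes only with scalars.
So a map commuting with $\Gamma_1$ and $\Gamma_2$ has the displayed form, with some $P_A\in\cP$ in place of $AP$.
For $g\in\Gamma_2$, the element $J_AgJ_A$ sends $(s,0)$ to $(s,e_A\otimes(s+gs))$, and it sends $(P\otimes s,0)$ to $(P\otimes s,AP\otimes(s+gs))$.
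Commuting with it for some $g\ne I$ forces $P_A=AP$.

\medskip\noindent\textbf{Step 3: the space $\cC$.}
Let $T=7h+1$, $c=2h+1$, and $E_c=\F^k\otimes\Sigma^{\otimes7h}$.
Let every other $E_j$ be a copy of $E$, with the upper variables assigned to $j<c$ and the lower variables to $j>c$.
For each variable, the eight groups act on its factor $\Sigma$ in $E_c$ and, dually, on its copy of $E$.

A functional on the full summand is an element of $(\F^k)^*\otimes\Hom(\Sigma,E^*)^{\otimes7h}$.
By Step 2, those fixed by all the groups correspond bijectively to $k$-tuples of polynomials in $\cP^{\otimes7h}$.
Let $\cC$ consist of the functionals that correspond to solutions of the system in Step 1. It can be computed by linear algebra in polynomial time, and $\dim E=O(d)$.

Let $\iota:\cP\to E^*$ be the injection $\iota(P)=(0,P\otimes e_1)$.
If $P$ is the $n$-th unknown, associate with the term $(A_1\otimes\dots\otimes A_{7h})P$ the vector $e_n\otimes\bigotimes_i(0,e_{A_i}\otimes e_1)\in E_c$.
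By linearity, every expression has a vector $\rho\in E_c$. For any fixed functional $Z$, the form $Z[\rho]$ is the image under $\iota^{\otimes7h}$ of the value of the expression.
Let $\rho_0$ be the vector for the expression $P^0$.
Then $Z[\rho_0]$ has the same rank as the matrix $P^0$ for $Z\in\cC$, and (i) follows from \Cref{lem:rank_gap}.

For (ii), let $Z\notin\cC$ vanish on the scalar summand. If one of the groups moves $Z$, then (a) holds by the choice of $p$.
Suppose that they all fix $Z$, and consider a summand $E_1\otimes\dots\otimes E_j$ with $1\le j<T$.
If $j<c$, the groups of the first variable act on it only through $E_1$.
If $j\ge c$, the groups of the last variable act on it only through one factor $\Sigma$.
Neither $E^*$ nor $\Sigma^*$ has a nonzero vector fixed by both $\Gamma_1$ and $\Gamma_2$. So $Z$ vanishes on this summand.

Thus $Z$ is supported on the full summand, and it corresponds to a tuple of polynomials that violates the system.
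If an expression that should vanish does not, then (b) holds with its vector $\rho$ and $\Phi=0$.
Otherwise condition 3 fails. Then (b) holds with the vector $\rho$ for $P^2$ and with $\Phi=\iota^{\otimes5h}\Phi_0$, extended by zero to $V_{c+1}$.
\end{proof}

\end{document}
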